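# Online-to-batch conversion under strong mixing: exact rates and the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learning guarantee becomes a statistical one when the data are i.i.d. or $\beta$-mixing. We study what remains of this principle under a spectral gap or strong ($\alpha$-) mixing. For stochastic convex optimization from a stationary reversible Markov chain with spectral gap $\gamma$ and $S$ states, we show that the dimension-free sample complexity is, up to absolute constants,
$$\frac1\gamma\,\min_{K\ge1}\Big\{(K-1)\log S+\varepsilon^{-2-2/(2^K-1)}\Big\}.$$
In the classical bound the mixing time multiplies $\varepsilon^{-2}$. Here it is paid only $O(\log\log(1/\varepsilon))$ times, and this is sometimes necessary. With the spectral gap alone, the sample complexity has order $1/(\gamma\varepsilon^4)$. Under any positive summable strong mixing rate, the minimax risk has order $n^{-1/4}$ instead of $n^{-1/2}$. For classification the conversion can fail entirely: a partial concept class with mistake bound two, and a multiclass class with mistake bound three, are unlearnable at every positive strong mixing rate.

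## 1 Introduction

Many guarantees in statistical learning are obtained by running an online algorithm on the sample and converting its regret or mistake bound into a risk bound (Littlestone, 1989; Cesa-Bianchi et al., 2004). This route matters most where uniform convergence is unavailable. Examples are high-dimensional convex optimization (Shalev-Shwartz et al., 2010), classification with many labels (Daniely and Shalev-Shwartz, 2014) and partial concepts (Alon et al., 2021). For dependent data, the standard conversions pay for the time the process needs to mix in total variation. However, a process with a spectral gap or fast strong mixing can give accurate averages of each fixed function much sooner. To our knowledge, it has not been determined whether this suffices for learning at the online rate.

We study the question through the following quantities.

**Definition 1 (Minimax risk and sample complexity).** Let $\mathcal P$ be a family of stationary processes. A learner, possibly randomized, sees $n$ consecutive observations of one of them. Its risk is its loss on an independent draw from the marginal distribution. We write $\mathcal E_n(\mathcal P)$ for the infimum over learners of the worst-case expected excess risk over $\mathcal P$. The sample complexity $n(\varepsilon,\mathcal P)$ is the least $n$ with $\mathcal E_n(\mathcal P)\le\varepsilon$.

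For convex Lipschitz losses we determine these quantities up to constants, for Markov chains in Theorem 5 and for strongly mixing processes in Theorem 6. For classes with a finite mistake bound, Theorem 7 shows that the minimax risk need not tend to zero. All lower bounds hold for arbitrary learners with unlimited computation.

### 1.1 Classical bounds for dependent data

Two measures of dependence are relevant.

**Definition 2 (Mixing coefficients).** For a stationary process $(Z_t)$, consider the past $(Z_t)_{t\le0}$ and the future $(Z_t)_{t\ge i}$. The coefficient $\beta(i)$ is the total variation distance between their joint law and the product of their laws. The coefficient $\alpha(i)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over events $A$ of the past and $B$ of the future.

Under $\beta$-mixing, separated blocks may be treated as independent (Yu, 1994), and online algorithms generalize (Agarwal and Duchi, 2013). For convex losses and mixing time $\tau$, Duchi et al. (2012) obtain risk of order $\sqrt{\tau/n}$, up to logarithms, and show that this is optimal in terms of $\tau$ alone. See also Dorfman and Levy (2022) and Even (2023). In terms of $\gamma$ and $S$, this approach needs $O(\log(S/\varepsilon)/(\gamma\varepsilon^2))$ observations, whereas the standard lower bound is $\Omega(1/(\gamma\varepsilon^2))$. A similar factor $\log S$ occurs in the PAC bounds of Gamarnik (1999).

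Under $\alpha$-mixing, Steinwart et al. (2009) prove consistency of regularized kernel methods by averaging subgradients at the population solution. For general convex losses this argument gives the rate $n^{-1/4}$, which is the case $K=1$ of Theorem 3 below. The exponent four also appears in Amir et al. (2021), as an iteration lower bound for full-batch methods on i.i.d. data.

### 1.2 Summary of the main ideas

For the upper bound we split the trajectory into $K$ long, separated blocks. On each block we minimize the empirical risk with a penalty centred at the previous solution. Averaging inside a block needs only weak correlation, so total variation mixing is needed only $K-1$ times. Successive recentring is a known device (Allen-Zhu, 2018; Feldman et al., 2020). We let the penalties grow doubly exponentially, in a schedule like those used for batched bandits (Perchet et al., 2016).

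For the lower bound, each loss contains a noisy copy of the optimal direction. Averaging these copies leaves a residual that is penalized only by losses from distant states. Those losses reveal the residual with new noise, which is penalized only by losses from a third region, and so on. A trajectory that visits $K$ regions can make only $K-1$ corrections. We use maxima of many linear functions, as in Feldman (2016), and hide directions by a random linear map, as in oracle lower bounds (Woodworth and Srebro, 2016).

Section 2 treats convex losses, Section 3 treats mistake-bounded classes, and Section 4 concludes. Two supporting lemmas are in the appendix.

## 2 Minimax bounds for convex losses with dependent data

### 2.1 Notation and assumptions

Let $W$ be the Euclidean unit ball of $\mathbb R^d$. For an integer $K\ge1$ and a real $N>0$, put
$$p_K=2+\frac{2}{2^K-1},\qquad R_K(N)=N^{-1/p_K}=N^{-(1-2^{-K})/2},\qquad \theta=N^{-1/2^{K+1}}.$$
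Then
$$\theta^{2^K}=N^{-1/2},\qquad R_K(N)=\frac1{\theta\sqrt N}.\tag{1}$$

**Assumptions**

**A1.** The observations form a stationary process $(f_t)$ of convex 1-Lipschitz functions on $\mathbb R^d$. The learner sees $f_1,\dots,f_n$ in full and returns $\hat w\in W$. Its excess risk is $F(\hat w)-\min_WF$, where $F=\mathbb Ef_1$ is finite.

**A2.** There is $\kappa\ge1$ such that, for all $b\ge1$ and all measurable vector-valued $g$ with $\|g\|\le1$,
$$\mathbb E\Big\|\frac1b\sum_{t=1}^bg(f_t)-\mathbb Eg(f_1)\Big\|^2\le\frac\kappa b.$$

We consider two families of processes satisfying A1. In both, the dimension $d$ is arbitrary.

The family $\mathcal M(\gamma,S)$ consists of the reversible Markov chains with at most $S$ states whose nontrivial eigenvalues have modulus at most $1-\gamma$. The value $S=\infty$ allows any finite number of states. Covariances at lag $i$ are at most $(1-\gamma)^i$, so A2 holds with $\kappa=2/\gamma$. If $Q$ is the transition matrix and $\pi$ the stationary law, the Cauchy–Schwarz inequality gives
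$$\beta(m)=\sum_x\pi(x)\|Q^m(x,\cdot)-\pi\|_{\rm TV}\le\tfrac12(\operatorname{tr}Q^{2m}-1)^{1/2}\le\tfrac12\sqrt S\,e^{-\gamma m}.\tag{2}$$

For a positive summable sequence $a=(a_i)$, the family $\mathcal A(a,m)$ consists of the processes with $\alpha(i)\le a_i$ for all $i\ge1$ and $\beta(m)=0$. The value $m=\infty$ removes the last condition. Dehling and Philipp (1982) show that $|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le10\,\alpha(X,Y)$ for random vectors in the unit ball of a Hilbert space. Hence A2 holds with $\kappa=1+20\sum_ia_i$.

We use four further published facts.

1. *Independent blocks* (Yu, 1994). If each of $K$ blocks starts at least $m$ steps after the previous one ends, their joint law is within total variation $(K-1)\beta(m)$ of the product of their laws.
2. *Subgradients* (Bertsekas, 1973). Every element of $\partial F(w)$ equals $\mathbb Eg(f_1)$ for a measurable selection $g(f)\in\partial f(w)$.
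3. *Expanders* (Gabber and Galil, 1981; Hoory et al., 2006, Section 8). For every $r$ there is an 8-regular multigraph on $\mathbb Z_r^2$ whose nontrivial eigenvalues have modulus at most $5\sqrt2$. Let $P$ be its six-step random walk. Then $P$ is a symmetric walk of degree at most $D=8^6$, with nontrivial eigenvalues in $[0,1/2]$.
4. *Tensorization* (Witsenhausen, 1975). For independent pairs $(X_i,Y_i)$, the maximal correlation between $(X_i)_i$ and $(Y_i)_i$ is the largest maximal correlation of a single pair. Maximal correlation is an upper bound on $\alpha$.

### 2.2 Upper and lower bounds with $K$ blocks

We first bound the risk that can be reached with $K$ separated blocks. Terms multiplied by $K-1$ are read as zero when $K=1$.

**Theorem 3 (Upper bound with $K$ blocks).** Assume A1 and A2. If $N\ge1$ and $n\ge\kappa N+1+(K-1)m$, there is a learner with expected excess risk at most
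$$6R_K(N)+2(K-1)\beta(m).$$

**Proof.** Take blocks $B_1,\dots,B_K$ of lengths $\lceil\kappa N2^{-j}\rceil$, each starting $m$ steps after the previous one ends. They fit in the sample. Put
$$\delta_j=\sqrt{2^j/N},\qquad r_j=2^{-j}\theta^{2^j-1},\qquad\lambda_j=\delta_j/r_j.$$
Starting from $\hat w_0=0$, compute
$$\hat w_j=\arg\min_{w\in W}\Big\{\frac1{|B_j|}\sum_{t\in B_j}f_t(w)+\frac{\lambda_j}2\|w-\hat w_{j-1}\|^2\Big\},\tag{3}$$
and return $\hat w_K$. The excess risk lies in $[0,2]$. By Fact 1, we may therefore assume that the blocks are independent, at a cost of $2(K-1)\beta(m)$.

*1. One block.* Condition on $\hat w_{j-1}$. Let $w_j$ minimize $F(w)+\frac{\lambda_j}2\|w-\hat w_{j-1}\|^2$ over $W$, and put $\Delta=\hat w_j-w_j$. By optimality, some $\bar g\in\partial F(w_j)$ satisfies
$$\langle\bar g+\lambda_j(w_j-\hat w_{j-1}),\Delta\rangle\ge0.$$
Write $\bar g=\mathbb Eg(f_1)$ as in Fact 2, and let $\hat g$ be the average of $g(f_t)$ over $B_j$. The objective $H$ in (3) is $\lambda_j$-strongly convex, so
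$$H(w_j)\ge H(\hat w_j)+\tfrac{\lambda_j}2\|\Delta\|^2,$$
$$H(\hat w_j)\ge H(w_j)+\langle\hat g+\lambda_j(w_j-\hat w_{j-1}),\Delta\rangle+\tfrac{\lambda_j}2\|\Delta\|^2.$$
These three inequalities give $\lambda_j\|\Delta\|^2\le\langle\bar g-\hat g,\Delta\rangle$. By A2,
$$\mathbb E\|\hat w_j-w_j\|^2\le\delta_j^2/\lambda_j^2=r_j^2.\tag{4}$$
If $w_0$ minimizes $F$ over $W$, then (4) also holds for $j=0$, with $r_0=1$.

*2. Summing over blocks.* The definition of $w_j$ gives
$$F(w_j)\le F(w_{j-1})+\tfrac{\lambda_j}2\|w_{j-1}-\hat w_{j-1}\|^2.$$
Also $F(\hat w_K)\le F(w_K)+\|\hat w_K-w_K\|$. Using (4) and then (1),
$$\mathbb EF(\hat w_K)-F(w_0)\le\sum_{j=1}^K\frac{\delta_jr_{j-1}^2}{2r_j}+r_K=\Big(2\sum_{j=1}^K2^{-j/2}+2^{-K}\Big)R_K(N)\le6R_K(N).\qquad\blacksquare$$

The next step is a matching lower bound. Let $\mathcal V$ be a finite set with a symmetric, reflexive relation called *near*. A set is *separated* if no two distinct points in it are near. A point is *far from* $T\subseteq\mathcal V$ if it is near no point of $T$.

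**Theorem 4 (Lower bound with $K$ regions).** Let $N\ge1$, and suppose that each point of $\mathcal V$ is near at most $|\mathcal V|/(32N)^2$ points. Let $\mathcal T$ be a family of subsets of $\mathcal V$ that includes $\emptyset$. Suppose that each member has at most $N$ points and has no separated subset of size $K+1$. Let $(V_t)$ be a stationary process with uniform marginal on $\mathcal V$ such that
$$\Pr\big(\{V_1,\dots,V_n\}\in\mathcal T\big)\ge\tfrac12.$$
Put $R=R_K(N)$ and $M=|\mathcal V||\mathcal T|$, and let $d\ge288R^{-2}\log M$. Then for every learner there are distinct convex 1-Lipschitz functions $(f_v)_{v\in\mathcal V}$ on $\mathbb R^d$ such that its expected excess risk on $f_{V_1},\dots,f_{V_n}$ is at least $R/96$.

**Proof.**

*1. The vectors.* A *word* is a sequence of at most $K+1$ distinct points that form a separated set. We write $|\sigma|$ for the length of a word and $\sigma v$ for the result of appending $v$. We write $\sigma\subseteq T$ if all letters of $\sigma$ lie in $T$. The empty word is allowed. Let $(e_\sigma)$ be an orthonormal basis of an auxiliary Euclidean space indexed by the words.

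For $0\le j\le K$, put
$$s_j=\frac{\theta^{-2^j}}{2\sqrt N},\qquad c_j=(-1)^j\prod_{i<j}s_i,\qquad x_j=-\frac{s_0c_j}{s_j}.$$
By (1), $R/2=s_0\le\dots\le s_K=1/2$. Moreover,
$$N^jc_j^2=4^{-j}\theta^{-2(2^j-1)},\qquad s_0^2/s_j^2=\theta^{2(2^j-1)},$$
so $N^jx_j^2=4^{-j}$. For $T\in\mathcal T$, the words in $T$ have length at most $K$, and at most $N^j$ of them have length $j$. Therefore
$$\sum_{\sigma\subseteq T}x_{|\sigma|}^2\le\tfrac43.\tag{5}$$

Whenever $\sigma v$ is a word, let $h_{\sigma,v}=s_{|\sigma|}e_\sigma+e_{\sigma v}$. For $T\in\mathcal T$ and $v$ far from $T$, define
$$\zeta_T=\sum_{\sigma\subseteq T}c_{|\sigma|}e_\sigma,\qquad y_{T,v}=\sum_{\sigma\subseteq T}x_{|\sigma|}h_{\sigma,v}=-s_0\zeta_T+\sum_{\sigma\subseteq T}x_{|\sigma|}e_{\sigma v}.\tag{6}$$
For fixed $v$, the vectors $h_{\sigma,v}$ have disjoint supports and squared norms at most $5/4$. Hence (5) gives $\|y_{T,v}\|\le3/2$.

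The essential property is
$$\langle\zeta_T,h_{\sigma,v}\rangle=0\quad\text{whenever }v\in T\text{ and }\sigma v\text{ is a word}.\tag{7}$$
Indeed, if $\sigma\subseteq T$, then $\sigma v\subseteq T$, and the inner product is $s_{|\sigma|}c_{|\sigma|}+c_{|\sigma|+1}=0$. Otherwise both relevant coordinates of $\zeta_T$ vanish.

*2. The losses.* Let $G$ be a matrix mapping the auxiliary space to $\mathbb R^d$, with independent $\mathcal N(0,1/d)$ entries, independent of $(V_t)$. Define
$$f_v(w)=\tfrac13\max\big\{\langle Gy_{T,v},w\rangle:\ T\in\mathcal T,\ v\text{ far from }T\big\}.$$
The maximum always includes $T=\emptyset$. These functions are convex, and $F$ is their average over $v$. We check the Lipschitz condition in Step 5. Until then, let the learner return $0$ on inputs that violate it.

*3. The learner's risk.* Condition on a trajectory whose set of visited points is $T\in\mathcal T$. The observed functions are determined by the vectors $Gh_{\sigma,v}$ with $v\in T$. By (7), the centred Gaussian vector $G\zeta_T$ is independent of these vectors. Thus
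$$\mathbb E\langle G\zeta_T,\hat w\rangle=0.\tag{8}$$

Put $T_v=T$ if $v$ is far from $T$, and $T_v=\emptyset$ otherwise. Let $\bar y$ be the average of $y_{T_v,v}$ over $v\in\mathcal V$. Then $3F(w)\ge\langle G\bar y,w\rangle$ for every $w$.

The fraction $\eta$ of points that are not far from $T$ is at most $1/(1024N)$. By (6),
$$\bar y+s_0\zeta_T=\eta s_0(\zeta_T-e_\emptyset)+\frac1{|\mathcal V|}\sum_v\sum_{\sigma\subseteq T_v}x_{|\sigma|}e_{\sigma v}.$$
Since $s_0|c_j|=s_j|x_j|$, (5) shows that the first term has norm at most $\eta$. The inner sums in the second term are orthogonal for different $v$. Reflexivity gives $|\mathcal V|\ge(32N)^2$, so the second term has norm at most $1/(16N)$. Consequently
$$\|\bar y+s_0\zeta_T\|\le\frac1{8N}\le\frac R8.$$
Combining this with (8) and $\mathbb E\|Gz\|\le\|z\|$ gives
$$3\,\mathbb EF(\hat w)\ge-R/8.\tag{9}$$

*4. The optimal risk.* Let $u=Ge_\emptyset/\|Ge_\emptyset\|$. Each vector $y_{T',v}$ equals $-s_0e_\emptyset+y'$, with $y'\perp e_\emptyset$ and $\|y'\|\le3/2$. Given $Ge_\emptyset$, the variable $\langle Gy',u\rangle$ is a centred Gaussian with variance at most $9/(4d)$. Also $\mathbb E\|Ge_\emptyset\|\ge\sqrt{2/\pi}\ge3/4$. The usual bound on a maximum of Gaussians yields
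$$3\,\mathbb EF(u)\le-\tfrac34s_0+\tfrac32\sqrt{\frac{2\log|\mathcal T|}d}\le-\frac{3R}8+\frac R8=-\frac R4.\tag{10}$$
By (9) and (10), the conditional expected excess risk is at least $R/24$. Excess risk is nonnegative on all other trajectories, so its overall expectation is at least $R/48$.

*5. Fixing the matrix.* Every $f_v$ is $\Lambda$-Lipschitz, where $\Lambda=\frac13\max\|Gy_{T,v}\|$, and the excess risk is at most $2\Lambda$. Gaussian concentration gives $\Pr(\Lambda>(1+t)/2)\le Me^{-dt^2/2}$ for $t\ge0$. Integrating, and using $M\ge1024$,
$$\mathbb E\big[2\Lambda\mathbf 1_{\{\Lambda>1\}}\big]\le4Me^{-d/2}\le4e^{-d/4}\le16/d\le R/96.$$
The event $\{\Lambda\le1\}$ therefore contributes at least $R/96$ to the expected excess risk.

Finally, let $v\ne v'$. The $e_v$-coordinate of $y_{T,v}$ is $-1$, while that of $y_{T',v'}$ is $0$ or $s_0^2$. Almost surely, the polytopes with support functions $f_v$ and $f_{v'}$ thus have no common vertex, so $f_v\neq f_{v'}$. Some realization of $G$ has all the required properties. $\blacksquare$

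Both theorems give the rate $R_K(N)$. One block yields $N^{-1/4}$, two yield $N^{-3/8}$, and three yield $N^{-7/16}$. About $\log_2\log N$ blocks are needed to reach $N^{-1/2}$.

### 2.3 Markov chains and strongly mixing processes

For a Markov chain, each additional block costs one mixing time. Balancing this cost against $R_K$ gives the sample complexity.

**Theorem 5 (Sample complexity for Markov chains).** There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/8$, $0<\gamma\le1/2$ and $2\le S\le\infty$,
$$\frac{c\,\Phi}\gamma\le n\big(\varepsilon,\mathcal M(\gamma,S)\big)\le\frac{C\,\Phi}\gamma,\qquad\text{where}\quad\Phi=\min_{K\ge1}\big\{(K-1)\log S+\varepsilon^{-p_K}\big\}.$$
The lower bound holds already in dimension $O(\varepsilon^{-6})$.

**Proof.** Note that $\varepsilon^{-2}\le\Phi\le\varepsilon^{-4}$. Let $K_0$ be the least integer with $2^{K_0}-1\ge\log_2(1/\varepsilon)$. Then $\varepsilon^{-p_{K_0}}\le4\varepsilon^{-2}$ and $K_0=O(\log\log(1/\varepsilon))$.

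*1. Upper bound.* Some $K\le K_0$ satisfies $(K-1)\log S+\varepsilon^{-p_K}\le4\Phi$. Apply Theorem 3 with
$$\kappa=2/\gamma,\qquad N=(12/\varepsilon)^{p_K},\qquad m=\big\lceil\gamma^{-1}\log(2K\sqrt S/\varepsilon)\big\rceil,$$
where $m$ is not needed if $K=1$. By (2), the expected excess risk is at most $\varepsilon$. Since $K_0\log(2K_0/\varepsilon)=O(\varepsilon^{-2})$, the sample size is $O(\Phi/\gamma)$.

*2. Lower bound.* Let $n\le c\Phi/\gamma$, with $c$ sufficiently small. We show that $\mathcal E_n>\varepsilon$.

Lemma 8 in the appendix gives this when $\gamma n<\varepsilon^{-2}/64$. That covers the case $\log S\le30\log(1/\varepsilon)$, in which $\Phi=O(\varepsilon^{-2})$. Also, $\Phi=\varepsilon^{-4}$ whenever $\log S\ge\varepsilon^{-4}$, and $\mathcal M(\gamma,S)$ increases with $S$. We may therefore assume
$$\gamma n\ge1,\qquad30\log(1/\varepsilon)<\log S\le2\varepsilon^{-4}.$$

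Put $N=\lfloor4\gamma n\rfloor+1$ and $r=\lfloor\sqrt S\rfloor$. Then $N\le5c\Phi\le\varepsilon^{-4}$ and $r\ge(32N)^2$. Let $(V_t)$ be the stationary chain on $\mathcal V=\mathbb Z_r^2$ with transition matrix $(1-2\gamma)I+2\gamma P$, where $P$ is given by Fact 3. Its nontrivial eigenvalues lie in $[0,1-\gamma]$.

Call two points near if their distance in the graph of $P$ is at most $\ell=\lfloor\log r/\log(D+1)\rfloor$. Each point is near at most $(D+1)^\ell\le r\le|\mathcal V|/(32N)^2$ points.

Let $\mathcal T$ consist of $\emptyset$ and the vertex sets of walks with at most $N-1$ steps. The expected number of $P$-steps in the sample is at most $2\gamma n$. By Markov's inequality, the visited set lies in $\mathcal T$ with probability at least $1/2$. Each such walk splits into at most $K=\lceil N/(\ell+1)\rceil$ pieces whose points are pairwise near. It therefore has no separated subset of size $K+1$.

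For an absolute constant $C_1$ and small enough $c$,
$$(K-1)\log S\le C_1(K-1)(\ell+1)\le C_1N\le\Phi/2.$$
The definition of $\Phi$ now gives
$$\varepsilon^{-p_K}\ge\Phi/2\ge N/(10c)>96^4N.$$
Since $p_K\le4$, it follows that $R_K(N)>96\varepsilon$, and Theorem 4 gives $\mathcal E_n>\varepsilon$. The functions it supplies are distinct, so $(f_{V_t})$ belongs to $\mathcal M(\gamma,S)$. Finally, $\log M=O(N+\log S)=O(\varepsilon^{-4})$, which gives the stated dimension. $\blacksquare$

Theorem 5 includes the following regimes.

| Size of the state space | Order of the sample complexity |
|---|---|
| $\log S\le\varepsilon^{-2}/\log\log(1/\varepsilon)$ | $1/(\gamma\varepsilon^2)$ |
| $\log S=\varepsilon^{-2}$ | $\log\log(1/\varepsilon)/(\gamma\varepsilon^2)$ |
| $\log S=\varepsilon^{-b}$, with $2<b\le4$ fixed | $(\log S)/\gamma$ |
| $\log S\ge\varepsilon^{-4}$ | $1/(\gamma\varepsilon^4)$ |

The factor $\log S$ in the classical bound is thus unnecessary even for exponentially large state spaces. At $\log S=\varepsilon^{-2}$, both earlier arguments from Section 1.1 need order $1/(\gamma\varepsilon^4)$ observations, nearly the square of the true dependence on $\varepsilon$. For unrestricted $S$, no learner improves on a single regularized empirical risk minimization by more than a constant factor.

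The same loss occurs under arbitrarily fast strong mixing.

**Theorem 6 (Minimax risk under strong mixing).** Let $a$ be positive and summable, and put $\kappa=1+20\sum_ia_i$. Let $2\le m\le\infty$ and $K=\max\{1,\lceil n/m\rceil\}$. Then
$$\mathcal E_n(\mathcal A(a,m))\ge R_K(n)/96.$$
If $K=1$ or $n\ge(K-\frac12)m$, then also
$$\mathcal E_n(\mathcal A(a,m))\le12\sqrt{\kappa K}\,R_K(n).$$
In particular, $\mathcal E_n(\mathcal A(a,\infty))$ has order $n^{-1/4}$.

**Proof.**

*1. Upper bound.* The hypothesis gives $n-(K-1)m\ge n/(2K)$. Put $N=n/(4\kappa K)$, so that $R_K(N)\le2\sqrt{\kappa K}R_K(n)$. If $N\ge1$, apply Theorem 3. Otherwise return $0$, whose excess risk is at most $1\le R_K(N)$.

*2. Lower bound.* If $m=\infty$, replace it by $\max\{n,2\}$. This leaves $K=1$ and only shrinks the family. Choose $j\ge1$ with $2^{-j}\le\min_{i<m}a_i$.

For all integers $s<t<s+m$, independently draw $X_{s,t}$ uniformly from $\mathbb Z_r^2$, and obtain $Y_{s,t}$ from it by $j$ steps of $P$. Set
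$$V_t=\big((X_{t,t+i})_{0<i<m},\ (Y_{t-i,t})_{0<i<m}\big).$$
This process is stationary, has a uniform marginal, and satisfies $\beta(m)=0$. Fact 4 gives $\alpha(1)\le2^{-j}$. Hence $\alpha(i)\le a_i$ for every $i$.

Call two states near if some coordinate of one is within graph distance $j$ of some coordinate of the other. Each state is near at most a fraction $4m^2(D+1)^j/r^2$ of all states. This is below $(32n)^{-2}$ for large $r$.

The states $V_s$ and $V_t$ are near whenever $|s-t|<m$, so the visited set has no separated subset of size $K+1$. Apply Theorem 4 with $N=n$, letting $\mathcal T$ consist of $\emptyset$ and all possible visited sets. $\blacksquare$

## 3 Minimax bounds for mistake-bounded classes with dependent data

With convex losses, strong mixing slows learning down. In this section we show that for classification it can prevent learning altogether.

A *partial concept* assigns to each point a label in $\{0,1\}$ or leaves it undefined. Data are *realizable* if all examples are points where the target is defined and carry the target's labels. A class has *mistake bound* $L$ if some online algorithm makes at most $L$ mistakes on every realizable sequence. Equivalently, its Littlestone dimension is at most $L$. On i.i.d. data, such a class can be learned with expected error $O(L/n)$.

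**Theorem 7 (Mistake bounds do not imply learnability).** On a countable domain there are

1. a partial concept class with mistake bound two, and
2. a class of total functions with countably many labels and mistake bound three,

each with the following property. For every positive sequence $(a_i)$ and every $n$, the minimax expected error over stationary realizable processes with $\alpha(i)\le a_i$ for all $i$ is at least $1/2$. This holds for improper learners as well.

**Proof.**

*1. The classes.* For each prime $q$ and integer $k\ge2$, take a separate vector space of countable dimension over $\mathbb F_q$. The domain consists of the $k$-dimensional subspaces $X$ of these spaces and one extra point $\bot$.

For each subspace $A$ of dimension $3k-1$ in the $(q,k)$ space, define
$$c_A(X)=\begin{cases}1,&X\subseteq A,\\0,&X\cap A=\{0\},\\\text{undefined},&\text{otherwise.}\end{cases}$$
Set $c_A=0$ on $\bot$ and on the other spaces.

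The online algorithm keeps the span $U$ of the positive examples on which it has erred. It predicts $1$ exactly when $X$ meets $U$ nontrivially. Since $U\subseteq A$, a prediction of $1$ is never wrong. A mistake therefore has $X\subseteq A$ and $X\cap U=\{0\}$, and it raises $\dim U$ by $k$. There are at most two mistakes.

For the second class, replace each undefined value by a label that names $A$, a device also used by Pabbaraju (2024). The first such label costs at most one further mistake and reveals the target. The processes below use only the labels $0$ and $1$, so they apply to both classes.

*2. The process.* Put $k=\max\{n,2\}$. Fix a subspace $E$ of dimension $(n+4)k$ in the $(q,k)$ space, and let $A\subseteq E$ be the target. Draw i.i.d. uniform vectors $\xi_t\in A$ and independent fair bits $b_t$. The example at time $t$ is chosen as follows.

- If $b_t=1$, it is $X_t=\operatorname{span}(\xi_{t-k+1},\dots,\xi_t)$, or $\bot$ if this span has dimension less than $k$.
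- If $b_t=0$, it is the span of a fresh $k$-tuple in $E$, uniform among the tuples that are linearly independent modulo $A$.

Label the examples by $c_A$. The process is stationary and realizable, and $\alpha(i)=0$ for $i\ge k$. It is obtained from $(X_t)$ by independent randomization at each time, which does not increase $\alpha$. By Lemma 9, $\alpha(1)\to0$ as $q\to\infty$. For all large $q$ we therefore have $\alpha(i)\le a_i$ for every $i$ and every $A$.

*3. The error.* Choose $A$ uniformly at random. Generate an independent test example from the marginal, using its own bit and its own $k$ vectors. Condition on all the bits. List the vectors $\xi_{2-k},\dots,\xi_n$, then the tuples of the training examples with $b_t=0$, and then the $k$ test vectors.

At most $n+2k-1\le\dim A$ listed vectors are drawn from $A$. There are at most $(n+1)k\le\dim(E/A)$ others. Hence the list is linearly independent with probability $1-o(1)$ as $q\to\infty$.

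The law of the list is invariant under $GL(E)$, which acts transitively on independent tuples of a given length. So this law is within total variation $o(1)$ of the uniform law on such tuples, whichever value the test bit takes. When the list is independent, the test label equals the test bit. Every learner therefore has expected error at least $1/2-o(1)$ on average over $A$, and hence for some $A$. Letting $q\to\infty$ completes the proof. $\blacksquare$

For partial classes, the value two is the smallest possible. Suppose that a class has mistake bound one and that the process satisfies the variance bound in A2. Return the algorithm's initial predictor unless it errs on a sample point. In that case, feed it that point and return the updated predictor, which is exact. If the initial error is $p>0$, Chebyshev's inequality bounds the expected final error by
$$p\min\{1,\kappa/(np^2)\}\le\sqrt{\kappa/n}.$$

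## 4 Conclusion

The two notions of mixing play different roles in convex learning. Weak correlation determines the effective sample size $N$. Mixing in total variation determines the number $K$ of corrections the learner can make. The resulting minimax rate is $N^{-(1-2^{-K})/2}$, and optimizing over $K$ gives the sample complexity for reversible Markov chains. Without convexity, even a constant mistake bound need not give any guarantee under strong mixing.

The results have some limitations. The learner of Theorem 3 uses stationarity, knows bounds on the dependence parameters, and may evaluate each observed loss repeatedly. We have not determined the best rate for methods that use one subgradient per observation, or the smallest dimension in which the lower bound holds. Theorem 7 makes no claim about total binary classes.

## Appendix A Supporting lemmas

The first lemma is the standard two-point lower bound.

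**Lemma 8.** $\mathcal E_n(\mathcal M(\gamma,2))\ge(32(1+\gamma n))^{-1/2}$.

**Proof.** Let $d=1$ and $f_t(w)=z_tw$, with $z_t\in\{-1,1\}$. At each step, redraw $z_t$ with probability $\gamma$ from its stationary law. This law has mean $\mu$ or $-\mu$, where $\mu^2=1/(8(1+\gamma n))$. Both chains have nontrivial eigenvalue $1-\gamma$.

The sample uses at most $1+\gamma n$ draws in expectation, and each contributes at most $4\mu^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two sample laws are within total variation $1/2$. The two expected excess risks therefore sum to $\mu(2+\mathbb E_+\hat w-\mathbb E_-\hat w)\ge\mu$. $\blacksquare$

**Lemma 9.** Fix $k\ge2$. Let $\xi_t$ be i.i.d. uniform in $A=\mathbb F_q^{3k-1}$. Then the process $X_t=\operatorname{span}(\xi_{t-k+1},\dots,\xi_t)$ satisfies $\alpha(1)\to0$ as $q\to\infty$.

**Proof.** Consider the flags
$$\Gamma=\big(\operatorname{span}(\xi_1,\dots,\xi_j)\big)_{j=1}^k,\qquad\Psi=\big(\operatorname{span}(\xi_{k+2-j},\dots,\xi_{k+1})\big)_{j=1}^k.$$
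The past $(X_t)_{t\le k}$ is determined by $\Gamma$ and $(\xi_t)_{t\le0}$. The future $(X_t)_{t\ge k+1}$ is determined by $\Psi$ and $(\xi_t)_{t\ge k+2}$. The two outer sequences are independent of each other and of $(\Gamma,\Psi)$. Hence $\alpha(1)\le\alpha(\Gamma,\Psi)$.

We compare $(\Gamma,\Psi)$ with another pair. Draw a uniform $(k-1)$-dimensional subspace $Y$. Draw independent uniform $k$-dimensional subspaces $X,X'$ containing $Y$, and then independent uniform complete flags $\Gamma',\Psi'$ of $X,X'$.

Write $[i]=(q^i-1)/(q-1)$. By the spectrum of the Grassmann graph (Brouwer et al., 1989, Theorem 9.3.3), the reversible chain $X\to X'$ has eigenvalues
$$\frac{q^j[k-j][2k-j]}{[k][2k]}\in[0,q^{-j}],\qquad0\le j\le k,$$
where $j=0$ corresponds to the constants. Therefore $\alpha(\Gamma',\Psi')\le1/q$.

Call a pair of flags *generic* if it arises as in the definition of $(\Gamma,\Psi)$ from linearly independent vectors $\xi_1,\dots,\xi_{k+1}$. The generic pairs form a single orbit of $GL(A)$. The pair $(\Gamma,\Psi)$ is generic with probability $1-o(1)$.

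The same holds for $(\Gamma',\Psi')$. With probability $1-o(1)$, we have $X\ne X'$ and the first lines of the two flags lie outside $Y$. Intersecting the flags with $Y$ then gives two independent uniform complete flags of $Y$. With probability $1-o(1)$ these are opposite, meaning that they come from one basis $\xi_2,\dots,\xi_k$ read in the two directions. Choosing $\xi_1$ and $\xi_{k+1}$ on the two first lines shows that the pair is generic.

Both laws are $GL(A)$-invariant and concentrate on the same orbit, so their total variation distance is $o(1)$. The coefficient $\alpha$ changes by at most three times this distance. Thus $\alpha(1)\le1/q+o(1)$. $\blacksquare$
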